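# The Price of Fixing Privatized Statistics in Advance: Round–Accuracy Tradeoffs for Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference from privatized data often starts from a noisy statistic that was chosen before the data were seen. We determine the cost of this practice in linear regression with standard Gaussian design in dimension $p\ge4$, coefficient norm at most $R$, and known noise level $\sigma\le R$. Suppose that a curator publishes $r$ adaptively chosen sums of arbitrary statistics with Gaussian noise, reusing the $n$ records freely, within a Gaussian differential privacy budget $\mu\le1$. For fixed $p$ and $r$ and large $n\mu$, we prove that the minimax error has order
$$\frac{\sigma}{\sqrt n}+\frac{\sigma}{n\mu}+\frac{R}{(n\mu)^r}.$$
Clamped moments with indirect estimation attain this rate. The last term does not vanish with $\sigma$, so no fixed number of rounds is optimal at all noise levels. The same rate holds for arbitrary additive noise under pure differential privacy when each record is used once. For $\varepsilon\le1$, we also show that every fully interactive $r$-round $\varepsilon$-locally private protocol has error at least $(R/6)(1+153n\varepsilon^2/p^2)^{-r/2}$. The main tool is an inequality that limits the factor by which one round can increase the Fisher information of the posterior.

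## 1. Introduction

A common way to achieve differential privacy (DP) is to clamp each record, add up some moments, and perturb the sum. Wang, Chang and Awan (2025) study inference when this statistic has been decided in advance. Their adaptive indirect estimator removes the clamping bias, and its asymptotic variance $\Lambda$ is the smallest among well-behaved consistent estimators based on the release. They leave open which mechanism minimizes $\Lambda$.

The difficulty is that the best statistic depends on the unknown parameter. In regression, one would like to clamp residuals, which have size $\sigma$. A curator who does not know the coefficients clamps responses instead, and these have size $R$. Iterative methods close this gap by publishing an estimate, recentering, and clamping more tightly.

Iteration might nevertheless be unnecessary. A statistic can have any number of coordinates, it can probe every scale at once, and indirect inference can invert it. With one covariate this succeeds (Remark 7). We show that with four or more covariates it fails for every statistic, and we determine how much each further round can gain.

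### 1.1 Our contributions

All results below assume Gaussian data, $p\ge4$, and privacy parameters at most one.

- We find the order of the smallest worst-case $\operatorname{tr}\Lambda$ over all fixed statistics with Gaussian noise, in the regime $\mu=\tau/\sqrt n$ with $\tau^2\le p$. A simple clamp attains it (Corollary 2).
- We find the minimax error of $r$-round Gaussian releases with unrestricted data reuse, for each fixed $r$. The rate is sharp for fixed $p$, and it is sharp uniformly in $p$ when $n\mu^2\le p$ (Theorem 3).
- Under pure DP, we prove lower bounds for every $r$. They cover one-pass releases with arbitrary additive noise and all locally private protocols. For fixed $r$, the local rate is sharp uniformly in $p$ (Theorem 4).
- We deduce how many rounds are needed to reach the noise level. We also show that Gaussian covariance estimation by Gaussian or local releases with a fixed number of rounds needs a sample size polynomial in the condition number (Corollaries 5 and 6).

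### 1.2 Related work

Indirect inference is due to Gourieroux, Monfort and Renault (1993). Wang, Chang and Awan (2025) and Asiaee and Pal (2026) analyze inference from a given noisy statistic. The preprint arXiv:2612.49124 optimizes a bounded statistic for the local efficacy of a Gaussian mean test. Here one statistic must serve a whole ball of parameters.

The terms proportional to $\sigma$ in our rates are familiar from Cai, Wang and Zhang (2021) and Duchi, Jordan and Wainwright (2018). Our upper bounds use the known idea of repeatedly shrinking the clamp (Kamath et al., 2019; Biswas et al., 2020; Varshney, Thakurta and Jain, 2022). Brown et al. (2024) avoid dependence on the condition number by shaping the noise with the data, which places their mechanism outside our classes. Our contribution is the lower bound in terms of $r$.

The closest lower bounds concern interaction under local privacy. Kasiviswanathan et al. (2011) separate one round from two using a parity problem. Joseph, Mao and Roth (2020) obtain a hierarchy in $r$ for sequentially interactive protocols using pointer chasing. Smith, Thakurta and Upadhyay (2017) ask how much interaction convex problems need, and prove lower bounds for a restricted class of algorithms. Dagan and Feldman (2020) show that one round is insufficient for learning linear models over worst-case distributions. To our knowledge, matching bounds for every fixed number of rounds were not known for linear regression in either privacy model.

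Fisher information is a standard tool for private lower bounds (Barnes, Chen and Özgür, 2020). Edmonds, Nikolov and Ullman (2020) study both data-independent noise and noninteractive local privacy for linear queries. The Fourier argument in Theorem 1 adapts velocity averaging from kinetic theory (Golse et al., 1988).

## 2. Background and motivation

### 2.1 The regression model

The records $z_i=(x_i,y_i)$, $i\le n$, are independent with law $P_\beta$ given by
$$x\sim N(0,I_p),\qquad y=\beta^\top x+\sigma\eta,\qquad \eta\sim N(0,1)\text{ independent of }x .$$
Throughout, $p\ge4$, $|\beta|\le R$, the values $0<\sigma\le R$ are known, and $\mu,\varepsilon\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and $[v]_{-L}^L$ for $v$ clamped to $[-L,L]$. The constants $c,C>0$ may change between occurrences. They are absolute unless a dependence is indicated.

### 2.2 Differential privacy and releases with $r$ rounds

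Two datasets are neighbors if they differ in one record. A mechanism is $\varepsilon$-DP if its output probabilities on neighbors differ by a factor of at most $e^\varepsilon$. It is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$ (Dong, Roth and Su, 2022).

In each definition below, the choices in round $t$ may depend measurably on all earlier outputs and on public randomness.

**Gaussian release.** Round $t$ publishes
$$s_t=\sum_{i=1}^n\phi_{t,i}(z_i)+W_t,\qquad W_t\sim N(0,I),$$
with fresh noise, in any finite dimension. For every transcript and all $i,z,z'$, we require
$$\sum_{t\le r}|\phi_{t,i}(z)-\phi_{t,i}(z')|^2\le\mu^2 .$$

Such a release is $\mu$-GDP by fully adaptive composition (Smith and Thakurta, 2022). Other noise covariances reduce to this one by whitening. The class contains sufficient statistic perturbation and full-batch noisy gradient and Newton methods with any clipping rule.

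**One-pass release.** Round $t$ selects a batch $B_t$ of unused records and publishes $\sum_{i\in B_t}\phi_{t,i}(z_i)+W_t$. The noise may have any law, provided that, given the past, it is independent of the data and the round is $\varepsilon$-DP. For $r=1$, this includes every Laplace and $K$-norm mechanism applied to a sum.

**Local release.** In each round, every individual publishes a message whose law depends on their own record and the public history. For each $i$ and $t$, the product of the densities of the first $t$ messages of individual $i$ changes by a factor of at most $e^\varepsilon$ when $z_i$ changes. This is fully interactive $\varepsilon$-local DP.

For these three classes, let $\mathcal E_r^{\rm G}$, $\mathcal E_r^{\rm O}$ and $\mathcal E_r^{\rm L}$ be the infimum of those $\delta$ for which some $r$-round release and some estimator satisfy
$$\inf_{|\beta|\le R}\mathbb P_\beta\big(|\hat\beta-\beta|\le\delta\big)\ge3/4 .$$

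### 2.3 The variance of a fixed statistic

Let the range of $\phi$ have diameter at most one. Release $n^{-1}\sum_i\phi(z_i)+N(0,(n\mu)^{-2}I)$ with $\mu=\tau/\sqrt n$. The variance formula of Wang, Chang and Awan (2025) becomes
$$\Lambda_\phi(\beta)=\Big(B^\top\big(\operatorname{Cov}_\beta\phi+\tau^{-2}I\big)^{-1}B\Big)^{-1},\qquad B=\frac{\partial E_\beta\phi}{\partial\beta},$$
with infinite trace if the inverse does not exist.

Our basic statistic is the clamped residual
$$\psi_{b,\rho}(x,y)=\frac{x}{6|x|}\Big[\frac{y-b^\top x}{\rho}\Big]_{-3}^{3}.$$
When $\tau^2\le p$, the infeasible choice $(b,\rho)=(\beta,\sigma)$ gives $\operatorname{tr}\Lambda\le C\sigma^2p^2/\tau^2$ at $\beta$ (Section A.5). The question is whether a single statistic can do comparably well at every $\beta$.

## 3. Optimal accuracy with a limited number of rounds

We first state the main inequality, then the minimax results and their consequences. Proofs are in the appendix.

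### 3.1 An averaging inequality

The mean of a bounded statistic can have a gradient of order $1/\sigma$ at a chosen parameter. The next result bounds the average gradient over any distribution of parameters, with a constant that does not involve $\sigma$.

**Theorem 1 (Averaging inequality).** *Let $\pi$ be a probability density on $\mathbb R^p$, $p\ge4$, such that $\sqrt\pi$ is Lipschitz and compactly supported. For every bounded measurable $g$,*
$$\int|\nabla_\beta E_\beta g|^2\,\pi(\beta)\,d\beta\le\frac7{p^2}\int|\nabla\log\pi(\beta)|^2\,E_\beta[g^2]\,\pi(\beta)\,d\beta .$$

**Corollary 2 (The best fixed statistic).** *In the setting of Section 2.3, every $\phi$ satisfies*
$$\sup_{|\beta|\le R}\operatorname{tr}\Lambda_\phi(\beta)\ge\frac{R^2p^2}{28\tau^2}.$$
*If $\tau^2\le p$, then $\psi_{0,R}$ attains this bound up to an absolute constant.*

In this regime, fixing the statistic inflates the variance by a factor of order at least $R^2/\sigma^2$, even when the statistic is chosen optimally.

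### 3.2 Gaussian releases

**Theorem 3 (Gaussian releases with data reuse).** *Let $p\ge4$, $\sigma\le R$ and $\mu\le1$.*

1. *For all $n$ and $r$, $\ \mathcal E_r^{\rm G}\ge c_rR\,(1+n\mu/p)^{-r}$.*
2. *For all $n$ and $r$,*
$$\mathcal E_r^{\rm G}\ge\frac R6\Big(1+Ce^{20\mu\sqrt{\log(enR/\sigma)}}\,\frac{n\mu}{p}\Big)^{-r}.$$
3. *If $n\mu/p$ exceeds a sufficiently large constant, then*
$$\mathcal E_r^{\rm G}\asymp\sigma\sqrt{\frac pn}+\frac{\sigma p}{n\mu}+R\Big(\frac p{n\mu}\Big)^r .$$
*In this part the constants depend on $p$ and $r$. When $n\mu^2\le p$, they depend on $r$ alone.*

The idea is to apply Theorem 1 to the current posterior. Data reuse obstructs this, because the earlier outputs make the records dependent, and the likelihood of one record then involves the unobserved past noise. We give the analyst a second noisy copy of each past output. The difference between the two copies is observable and can stand in for that noise.

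### 3.3 Arbitrary noise and local privacy

**Theorem 4 (Pure DP).** *Let $p\ge4$, $\sigma\le R$ and $\varepsilon\le1$.*

1. *For all $n$ and $r$,*
$$\mathcal E_r^{\rm O}\ge\frac R6\Big(1+\frac{8n\varepsilon}{rp}\Big)^{-r}.$$
*For fixed $p,r$ and large $n\varepsilon$, $\ \mathcal E_r^{\rm O}\asymp\sigma/\sqrt n+\sigma/(n\varepsilon)+R(n\varepsilon)^{-r}$.*
2. *Put $\lambda=p/(\varepsilon\sqrt n)$. For all $n$ and $r$,*
$$\mathcal E_r^{\rm L}\ge\frac R6\big(1+153\lambda^{-2}\big)^{-r/2}.$$
*If $q:=C\lambda\sqrt{r\log(2r)}\le1$, then $\mathcal E_r^{\rm L}\le q\sigma+q^rR$. For fixed $r$ and small $\lambda$, $\ \mathcal E_r^{\rm L}\asymp\sigma\lambda+R\lambda^r$ uniformly in $p$.*

### 3.4 Consequences

**Corollary 5 (Number of rounds).**

1. *Fix $p,\mu,r$ and $a\ge0$, and let $\sigma=Rn^{-a}$. An $r$-round Gaussian release attains the least squares rate $\sigma/\sqrt n$ if and only if $r\ge a+1/2$.*
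2. *Suppose that $R/\sigma\ge12$. The least $r$ with minimax error at most $\sigma$ has order $\lceil\log(R/\sigma)/\log N\rceil$ in each of these cases:*
   - *Gaussian releases, with $N=n$ large, $p$ and $\mu$ fixed, and $\log(R/\sigma)\le(\log n)^2$;*
   - *local releases, with $N=\varepsilon\sqrt n/p\ge C$ and $\log(R/\sigma)\le N$.*

**Corollary 6 (Covariance estimation).** *Let $\kappa\ge9$. Suppose that for every $I\preceq\Sigma\preceq\kappa I$ in dimension $p+1\ge5$, an $r$-round release on $n$ draws from $N(0,\Sigma)$ yields $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $3/4$. Then*
$$1+\frac{n\mu}p\ge c_r\kappa^{1/(2r)}\quad\text{(Gaussian)},\qquad 1+\frac{153n\varepsilon^2}{p^2}\ge\Big(\frac\kappa{1296}\Big)^{1/r}\quad\text{(local)}.$$

Hence Gaussian releases need an unbounded number of rounds to achieve the polylogarithmic dependence on $\kappa$ of Kamath et al. (2019).

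**Remark 7.** Some restriction on $p$ is necessary. For $p=1$, the ratio $y/x$ is Cauchy with center $\beta$ and scale $\sigma$. Let $k=\lfloor\log_2(R/\sigma)\rfloor$. For $0\le j\le k$, the mean of $\exp(\mathrm i2^jy/(Rx))$ has phase $2^j\beta/R$ and modulus at least $1/e$.

If $n\mu\ge C(k+1)$, Chebyshev's inequality shows that one Gaussian release gives all these phases to within $1/2$, with probability $3/4$. Standard phase unwrapping then gives $\beta$ to within $\sigma$. For $p\ge4$, one round needs $1+n\mu/p\ge cR/\sigma$ to do the same.

## 4. Discussion

Optimal post-processing cannot recover the accuracy lost by choosing an additive statistic in advance. In the regimes where our bounds match, more elaborate statistics improve on clamped moments by at most a constant factor. Each extra round improves the rate until the terms proportional to $\sigma$ dominate.

Several cases remain open. We do not treat $p\in\{2,3\}$, and thus not the simple regression example of Wang, Chang and Awan (2025). The sharp dependence on $p$ is unresolved for one-pass releases, and for Gaussian releases when $n\mu^2\gg p$. Our central lower bounds do not cover data reuse with non-Gaussian noise, amplification by subsampling, or non-additive mechanisms such as objective perturbation. Finally, the upper bounds use the known design and noise level. The lower bounds apply to any larger model as well.

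## Appendix A. Proofs and technical details

Write $\ell_\beta(z)=x(y-\beta^\top x)/\sigma^2$ for the score, and put
$$T_\beta g=E_\beta[g\,\ell_\beta].$$
For a fixed bounded $g$, this equals $\nabla_\beta E_\beta g$. Since $\ell_\beta$ has mean zero and covariance $\sigma^{-2}I$, we have $T_\beta1=0$ and
$$|T_\beta g|^2\le\sigma^{-2}E_\beta[g^2].\tag{1}$$

### A.1 Proof for Theorem 1

Write $x=\varrho\omega$, where $\omega$ is uniform on the sphere and independent of $\varrho=|x|$. Define
$$G(\omega,t)=\mathbb E_{\varrho,\eta}\,g(\varrho\omega,\varrho t+\sigma\eta).$$
This function is bounded and has a bounded continuous derivative in $t$. Moreover,
$$E_\beta g=\mathbb E_\omega G(\omega,\omega\cdot\beta),\qquad\mathbb E_\omega G(\omega,\omega\cdot\beta)^2\le E_\beta[g^2].$$

Let $u=\sqrt\pi$, and set
$$f_\omega(\beta)=u(\beta)G(\omega,\omega\cdot\beta),\qquad h_\omega(\beta)=G(\omega,\omega\cdot\beta)\nabla u(\beta).$$
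Then $f_\omega\in H^1(\mathbb R^p)$, and $\nabla f_\omega-h_\omega=u\,\partial_tG\,\omega$ is parallel to $\omega$. Averaging over $\omega$ gives
$$u\,\nabla_\beta E_\beta g=\mathbb E_\omega[\omega\,(\omega\cdot\nabla f_\omega)]-\mathbb E_\omega[\omega\,(\omega\cdot h_\omega)].\tag{2}$$
We bound both terms in $L^2(d\beta)$ by multiples of $H$, where
$$H^2=\int|\nabla u|^2E_\beta[g^2]\,d\beta\ \ge\ \mathbb E_\omega\|h_\omega\|_2^2 .$$

*The second term.* Unit vectors $v,v'$ satisfy $\mathbb E[(v\cdot\omega)^2(v'\cdot\omega)^2]\le3/(p(p+2))$. The direction of $\nabla u(\beta)$ does not depend on $\omega$. Cauchy–Schwarz at each $\beta$ therefore bounds the norm of this term by $\sqrt3H/p$.

*The first term.* Take Fourier transforms in $\beta$, with frequency $\zeta\ne0$. Let $\vartheta$ be the angle between $\zeta$ and $\omega$. The components of $\nabla f_\omega$ and $h_\omega$ orthogonal to $\omega$ agree, so $|\zeta|\sin\vartheta\,|\hat f_\omega|\le|\hat h_\omega|$. Hence
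$$|(\omega\cdot\zeta)\hat f_\omega|\le|\cot\vartheta|\,|\hat h_\omega|,$$
and Cauchy–Schwarz yields
$$\big|\mathbb E_\omega[\omega(\omega\cdot\zeta)\hat f_\omega]\big|^2\le\big\|\mathbb E_\omega[\omega\omega^\top\cot^2\vartheta]\big\|_{\rm op}\ \mathbb E_\omega|\hat h_\omega|^2 .$$

Since $\cos^2\vartheta\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$ and $p\ge4$, we have $\mathbb E\sin^{-2}\vartheta=(p-2)/(p-3)$. The eigenvalue of the matrix along $\zeta$ is thus
$$\mathbb E[\sin^{-2}\vartheta-1-\cos^2\vartheta]=\frac3{p(p-3)}\le\frac{12}{p^2}.$$
Its other eigenvalues equal $1/(p(p-1))$, which is smaller. By Plancherel's theorem, the first term has norm at most $2\sqrt3H/p$.

The squared norm of (2) is therefore at most $27H^2/p^2$. Substituting $|\nabla u|^2=\pi|\nabla\log\pi|^2/4$ finishes the proof. ∎

### A.2 Lower bounds for Section 3.2

In all lower bounds we condition on the public randomness and draw $\beta$ from
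$$\pi_0(\beta)\propto(1-|\beta|^2/R^2)_+^4 .$$
Under this prior, $1-|\beta|^2/R^2\sim\mathrm{Beta}(5,p/2)$. It follows that
$$J_0:=\mathbb E|\nabla\log\pi_0|^2=\frac{4p(p+8)}{3R^2}\le\frac{4p^2}{R^2},\qquad\|\nabla\log\pi_0\|_{L^4}\le\frac{Cp}R .$$

If $f(\beta,s)$ is the joint density of the parameter and a transcript, put $J=\mathbb E|\nabla_\beta\log f|^2$. This is the expected Fisher information of the posterior. Every likelihood below is positive and smooth in $\beta$, so Theorem 1 applies to every posterior.

**Lemma 8.** *If an estimator based on the transcript satisfies $|\hat\beta-\beta|\le\delta$ with probability at least $3/4$, then*
$$\delta\ge\frac p{3\sqrt J}\ge\frac R6\sqrt{\frac{J_0}J}.$$

*Proof.* Hardy's inequality states that $\int u^2|\beta-b|^{-2}\le4(p-2)^{-2}\int|\nabla u|^2$ for every $b$. Applying it to the square root of the posterior gives $\mathbb E|\hat\beta-\beta|^{-2}\le4J/p^2$. By Markov's inequality, $3/4\le4\delta^2J/p^2$. ∎

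Any release satisfies $J\le J_0+np/\sigma^2$, by comparison with the raw data. When $n\ge p$, Lemma 8 gives $\delta\ge c\sigma\sqrt{p/n}$.

**Systems.** The induction requires a slightly larger class than Gaussian releases. A *system* with $m$ units, $r$ rounds and size $a$ is defined like a Gaussian release, with three changes.

- The constraint is $\sum_t|\phi_{t,i}(z)|^2\le a^2$ for all $i$, $z$ and transcripts.
- Each unit is either *random*, contributing $\phi_{t,i}(z_i)$, or *averaged*, contributing $F_{t,i}=E_\beta\phi_{t,i}$.
- Some output coordinates may be designated *passive*, and no statistic depends on their values. The others are *active*.

Subtracting $\phi_{t,i}(z_0)$ for a fixed $z_0$ turns a Gaussian release into a system of size $\mu$.

Let $\gamma$ be the standard normal density. Let $v_i$ stack the contributions of unit $i$ along the transcript $s$. Then $f(\beta,s)=\pi_0(\beta)\,\mathbb E_\beta\gamma(s-\sum_iv_i)$. Differentiating one unit at a time gives
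$$\nabla\log f=\nabla\log\pi_0+\sum_i\xi_i,\qquad\xi_i=\begin{cases}\mathbb E[\ell_\beta(z_i)\mid\beta,s],&i\text{ random},\\ \mathbb E\big[\sum_t(\partial_\beta F_{t,i})^\top W_t\mid\beta,s\big],&i\text{ averaged}.\end{cases}$$

Given a system and a unit $i$, form a *derived system* in three steps:

1. Delete the passive coordinates.
2. If unit $i$ is random, replace it by an averaged unit with statistics $-\phi_{t,i}$.
3. Append to each output $s_t$ a passive copy $s_t'$, with the same summands and independent noise.

Write $\mathbb E'$ for expectation in the derived system, and $f_t'$ for the joint density of $\beta$ and its first $t$ rounds. Let $D$ stack the differences $s_k-s_k'$ for $k\le t$. Let $\Phi^{\rm act}$ stack the active coordinates of $\phi_{1,i},\dots,\phi_{t,i}$. If unit $i$ is random, set
$$w_t=\int\exp\big(2D\cdot\Phi^{\rm act}(z)-4|\Phi^{\rm act}(z)|^2\big)\,P_\beta(dz).$$
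Otherwise set $w_t=1$.

**Lemma 9 (Removing one round).** *In a system of size $a$ with $r$ rounds,*
$$\mathbb E|\xi_i|^2\le\frac{Ca^2e^{Ca^2}}{p^2}\sum_{t=0}^{r-1}\mathbb E'\big[w_t\,|\nabla\log f_t'|^2\big].\tag{3}$$
*For a random unit, we also have $\mathbb E|\xi_i|^2\le Ca^2e^{Ca^2}/\sigma^2$.*

*Proof.* We drop the index $i$ from the statistics. For a kernel $K(z,z')=\sum_jg_j(z)g_j(z')$, define
$$Q_\beta[K]=\iint K(z,z')\,\ell_\beta(z)\cdot\ell_\beta(z')\,P_\beta(dz)P_\beta(dz')=\sum_j|T_\beta g_j|^2 .$$
All kernels below have such expansions. The functional $Q_\beta$ is monotone in the positive semidefinite order $\preceq$.

Suppose that a bounded kernel $K$ is determined by the first $t$ outputs of the derived system. Applying Theorem 1 to the posterior and summing over $j$ gives
$$\mathbb E'Q_\beta[K]\le7p^{-2}\,\mathbb E'\big[|\nabla\log f_t'|^2\,E_\beta K(z,z)\big].\tag{4}$$

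For an averaged unit, Jensen's inequality and orthogonality of martingale increments give
$$\mathbb E|\xi_i|^2\le\sum_{t<r}\mathbb E'Q_\beta[\phi_{t+1}(z)\cdot\phi_{t+1}(z')].$$
So (3) follows from (4). For the rest of the proof, let unit $i$ be random.

**(1) A martingale expansion.** Let $\Phi$ stack the statistics of unit $i$, and put $F=E_\beta\Phi$ and $Y=s-\sum_{j\ne i}v_j$. Given $\beta$ and the other records, $s$ has density $E_\beta\gamma(Y-\Phi)$. By Jensen's inequality, this density is at least $e^{-a^2/2}\gamma(Y-F)$.

Conditioning on the other records can only increase the second moment of the conditional score. Therefore
$$\mathbb E|\xi_i|^2\le\mathbb E\int\frac{|T_\beta\gamma(Y-\Phi)|^2}{E_\beta\gamma(Y-\Phi)}\,ds\le e^{a^2/2}\,\mathbb E^\circ|T_\beta L_r|^2 .$$
Here $\mathbb E^\circ$ refers to the system in which unit $i$ is averaged. Its noise is $W=Y-F$, and
$$L_t(z)=\prod_{k\le t}\exp\big(W_k\cdot d_k(z)-\tfrac12|d_k(z)|^2\big),\qquad d_k=\phi_k-F_k .$$

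For fixed $\beta$ and $z$, the process $L_t(z)$ is a mean-one martingale. Its second moment is at most $e^{4a^2}$, because $\sum_k|d_k|^2\le4a^2$. Applying (1) to $L_r-1$ proves the last claim of the lemma.

Since $T_\beta L_0=0$, orthogonality of increments gives
$$\mathbb E^\circ|T_\beta L_r|^2=\sum_{t<r}\mathbb E^\circ Q_\beta\Big[L_t(z)L_t(z')\big(e^{d_{t+1}(z)\cdot d_{t+1}(z')}-1\big)\Big].\tag{5}$$

**(2) A change of measure.** Fix $t<r$, and now stack only the first $t$ rounds in $\Phi,F,W,Y$. Factor
$$L_t(z)=e^{W\cdot\Phi(z)-|\Phi(z)|^2/2+F\cdot\Phi(z)}\cdot e^{-W\cdot F-|F|^2/2}.$$
The square of the second factor is $e^{|F|^2}\gamma(Y+F)/\gamma(Y-F)$. At the cost of a factor $e^{a^2}$, we may therefore drop it and pass to the system in which unit $i$ contributes $-F$. The noise in that system is $V=W+2F$, and the first factor becomes
$$e^{V\cdot\Phi(z)-|\Phi(z)|^2/2}\,e^{-F\cdot\Phi(z)} .$$

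**(3) Removing $\beta$ from the kernel.** Cauchy–Schwarz in the feature space of the exponential kernel gives
$$e^{-F\cdot\Phi(z)}e^{-F\cdot\Phi(z')}\preceq e^{a^2}e^{\Phi(z)\cdot\Phi(z')}.$$
The parallelogram identity gives $d_{t+1}(z)\cdot d_{t+1}(z')\preceq2\phi_{t+1}(z)\cdot\phi_{t+1}(z')+2a^2$. By the Schur product theorem,
$$e^{d_{t+1}(z)\cdot d_{t+1}(z')}-1\preceq K_0(z,z'):=e^{2\phi_{t+1}(z)\cdot\phi_{t+1}(z')+2a^2}-1 .$$
The same theorem permits both replacements inside the product in (5).

**(4) Removing the noise from the kernel.** The passive noise is independent of $\beta$, the active noise and the statistics. Integrating it out produces the factor $e^{\Phi^{\rm pas}(z)\cdot\Phi^{\rm pas}(z')}$.

For the active noise, let $V'$ be the noise in the appended copy, so that $D=V^{\rm act}-V'$. Then
$$e^{V^{\rm act}\cdot\Phi^{\rm act}(z)-|\Phi^{\rm act}(z)|^2/2}=\mathbb E_{V'}A(z),\qquad A(z)=e^{D\cdot\Phi^{\rm act}(z)-|\Phi^{\rm act}(z)|^2}.$$
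For positive semidefinite $K$, the map $g\mapsto Q_\beta[g(z)g(z')K(z,z')]$ is convex. By Jensen's inequality, term $t$ of (5) is at most $e^{2a^2}\mathbb E'Q_\beta[\bar K]$, where
$$\bar K(z,z')=A(z)A(z')\,e^{\Phi^{\rm pas}(z)\cdot\Phi^{\rm pas}(z')+\Phi(z)\cdot\Phi(z')}\,K_0(z,z').$$

This kernel is determined by the first $t$ outputs of the derived system. Its diagonal satisfies $E_\beta\bar K(z,z)\le e^{3a^2}(e^{4a^2}-1)\,w_t$. Applying (4) proves (3). ∎

**Proof for Theorem 3, part 1.** For any vectors $S$ and $\Phi$,
$$\gamma(s-S-2\Phi)\,\gamma(s'-S+2\Phi)=\gamma(s-S)\,\gamma(s'-S)\,e^{2(s-s')\cdot\Phi-4|\Phi|^2}.$$
Hence, when unit $i$ is random, $w_tf_t'$ is itself the density of a system. That system has one extra random unit, with statistics $(2\Phi^{\rm act},-2\Phi^{\rm act})$, and its size is at most $3a$. Because the density factorizes, the terms $\xi_j$ of the other units are the same as for $f_t'$.

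Define
$$H_r(m,a)=\sqrt{J_0}+m\sup\|\xi_i\|_{L^2},$$
where the supremum is over units of systems with at most $m$ units, at most $r$ rounds, and size $a$. By the triangle inequality, each expectation on the right of (3) is at most $H_{r-1}(m+1,3a)^2$. Thus $H_0=\sqrt{J_0}$ and
$$H_r(m,a)\le\sqrt{J_0}+C\sqrt r\,e^{Ca^2}\,\frac{ma}p\,H_{r-1}(m+1,3a).$$

Start from $(m,a)=(n,\mu)$. Along the recursion, the sizes stay below $3^r\mu\le3^r$ and the numbers of units stay below $(r+1)n$. Hence
$$\sqrt J\le H_r(n,\mu)\le C_r\sqrt{J_0}\,(1+n\mu/p)^r .$$
Now apply Lemma 8. ∎

**Proof for Theorem 3, part 2.** Consider systems with $n$ units that consist of an active part of size $\mu$ and one passive copy of it. This class is closed under taking derived systems. Every Gaussian release is the active part of such a system. Let $J_t$ be the supremum of $J$ over the class with $t$ rounds. The likelihood score is orthogonal to the prior score, so Lemma 9 gives
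$$J_t\le J_0+C(n\mu/p)^2\sum_{k<t}\sup\mathbb E'\big[w_k|\nabla\log f_k'|^2\big].\tag{6}$$

We truncate the weight. Put $l=\log(enR/\sigma)$. A random unit has $\|\xi_i\|_{L^4}\le C\sqrt p/\sigma$. For an averaged unit, the martingale defining $\xi_i$ has conditionally Gaussian increments, with total conditional variance at most $2\mu^2/\sigma^2$ by (1). Burkholder's inequality gives $\|\xi_i\|_{L^4}\le C/\sigma$. Therefore
$$\|\nabla\log f_k'\|_{L^4}^2\le CJ_0e^{2l}.$$

The increments of $D$ are $N(0,2I)$ and independent of the past. Jensen's inequality and the exponential martingale give $\mathbb E'w_k^j\le e^{4j^2\mu^2}$ for real $j\ge1$. With $M=e^{40\mu\sqrt l}$ and $j=\sqrt l/\mu\ge1$,
$$\mathbb E'[w_k^2\mathbf 1\{w_k>M\}]\le M^{-j}e^{4(j+2)^2\mu^2}\le e^{-4l}.$$

By Cauchy–Schwarz, term $k$ of the sum in (6) is at most $MJ_k+CJ_0\le CMJ_k$. Induction on $t$ gives $J_r\le J_0(1+CM(n\mu/p)^2)^r$, and Lemma 8 finishes the proof. ∎

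**Lower bound in Theorem 3, part 3.** The last claim of Lemma 9 gives $J\le J_0+Cn^2\mu^2/\sigma^2$. When $n\mu\ge p$, Lemma 8 then yields $\mathcal E_r^{\rm G}\ge c\sigma p/(n\mu)$. The other two terms were obtained above. ∎

### A.3 Lower bounds for Section 3.3

Let $\pi_t$ be the posterior after round $t$, and put $\mathcal J_t=\int|\nabla\log\pi_t|^2\pi_t$. Let $I_t(\beta)$ be the trace of the Fisher information of round $t$ given the past. Conditional scores have mean zero, so
$$\mathbb E[\mathcal J_t\mid\text{past}]=\mathcal J_{t-1}+\int I_t\,\pi_{t-1}.\tag{7}$$

**(1) One-pass releases.** Fix the past and $i\in B_t$. The channel $z\mapsto\phi_{t,i}(z)+W_t$ is $\varepsilon$-DP, because the other records only translate the output. Let $\nu_i$ be its law at a fixed input, and let $L_{i,v}(z)\in[e^{-\varepsilon},e^\varepsilon]$ be its density at $v$ relative to $\nu_i$.

The score of round $t$ is $\sum_{i\in B_t}\mathbb E_\beta[\ell_\beta(z_i)\mid s_t]$. Conditioning also on the other records bounds the second moment of summand $i$ by
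$$\int\frac{|T_\beta L_{i,v}|^2}{E_\beta L_{i,v}}\,\nu_i(dv)\le e^\varepsilon\int|T_\beta(L_{i,v}-1)|^2\,\nu_i(dv).\tag{8}$$

By Theorem 1, the $\pi_{t-1}$-average of (8) is at most
$$7e^\varepsilon(e^\varepsilon-1)^2p^{-2}\mathcal J_{t-1}\le57\varepsilon^2p^{-2}\mathcal J_{t-1}.$$
The triangle inequality and (7) show that $\mathcal J_t\prod_{k\le t}(1+8|B_k|\varepsilon/p)^{-2}$ is a supermartingale. Since $\sum_k|B_k|\le n$, the arithmetic–geometric mean inequality gives
$$J\le J_0\Big(1+\frac{8n\varepsilon}{rp}\Big)^{2r}.$$
Using (1) in (8) instead gives $J\le J_0+9n^2\varepsilon^2/\sigma^2$. Lemma 8, together with the nonprivate bound, yields the lower bounds in part 1.

**(2) Local releases.** Let $A_{t,i}(z)\in[e^{-\varepsilon},e^\varepsilon]$ be the product of the densities of the first $t$ messages of individual $i$, divided by its value at a fixed $z_0$. Given $\beta$ and the history, the records are independent, and $z_i$ has law proportional to $A_{t,i}\,dP_\beta$. Thus
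$$m_{t,i}=\frac{T_\beta A_{t,i}}{E_\beta A_{t,i}}=\mathbb E[\ell_\beta(z_i)\mid\beta,\text{history}]$$
is a martingale. The score of round $t$ is $\sum_i(m_{t,i}-m_{t-1,i})$, a sum of conditionally independent centered terms.

Let $\nu_{t,i}$ be the law of the new message at input $z_0$. The true conditional law of that message has density $E_\beta A_{t,i}/E_\beta A_{t-1,i}$ relative to $\nu_{t,i}$. Bounding each variance by a second moment gives
$$I_t(\beta)\le e^{2\varepsilon}\sum_i\int|T_\beta(A_{t,i}-1)|^2\,d\nu_{t,i}.$$
Since $7e^{2\varepsilon}(e^\varepsilon-1)^2\le153\varepsilon^2$, Theorem 1 and (7) yield $J\le J_0(1+153\lambda^{-2})^r$.

Summing the martingale increments and using (1) also gives
$$J=J_0+\sum_i\mathbb E|m_{r,i}|^2\le J_0+22n\varepsilon^2/\sigma^2 .$$
Lemma 8 yields the lower bounds in part 2. ∎

### A.4 Upper bounds for Sections 3.2 and 3.3

Use $r$ disjoint batches of size $n_0=\lfloor n/r\rfloor$. Suppose that a one-round procedure has the following property for some $\alpha,q\le1/2$. Whenever $|\beta-b|\le\rho$ and $\sigma\le\rho$, it returns $b'$ such that
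$$|b'-\beta|\le\alpha\sigma+q\rho\quad\text{with probability at least }1-1/(4r).\tag{9}$$

Start from $(b,\rho)=(0,R)$. After each round, replace $(b,\rho)$ by $(b',\max\{\sigma,\alpha\sigma+q\rho\})$. The new radius is at most $\max\{\sigma,2q\rho\}$. With probability at least $3/4$, the final error is therefore at most
$$(\alpha+q)\sigma+(2q)^rR.\tag{10}$$

We give two procedures satisfying (9). Write $\theta=(\beta-b)/\rho$, $\sigma'=\sigma/\rho$, and $U=(y-b^\top x)/\rho=\theta^\top x+\sigma'\eta$. The variance of $U$ is at most $2$, so every unit vector $v$ satisfies
$$\mathbb P\big(|v^\top x|\ge\tfrac12,\ |x|\le2\sqrt p,\ |U|<3\big)\ge0.61-0.25-0.04\ge0.3.\tag{11}$$

**(1) Clamped residuals.** Let $\Psi(\theta)=E_\beta\psi_{b,\rho}$. By (11), on the unit ball,
$$\partial_\theta\Psi=\tfrac16\,\mathbb E\Big[\frac{xx^\top}{|x|}\mathbf 1\{|U|<3\}\Big]\succeq\frac{I}{160\sqrt p}.\tag{12}$$
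Given a privatized batch mean $s$ of $\psi_{b,\rho}$, use the indirect estimator
$$\hat\theta\in\operatorname*{argmin}_{|\theta'|\le1}|\Psi(\theta')-s|,\qquad b'=b+\rho\hat\theta .$$
By (12), $|\hat\theta-\theta|\le320\sqrt p\,|s-\Psi(\theta)|$.

With Gaussian noise, $\mathbb E|s-\Psi(\theta)|^2\le1/n_0+p/(n_0\mu)^2$. Markov's inequality gives (9) with
$$\alpha=0,\qquad q=Cr^{3/2}\Big(\sqrt{\frac pn}+\frac p{n\mu}\Big).\tag{13}$$
If $n\mu^2\le p$, the second summand dominates. This proves the dimension-uniform upper bound in Theorem 3.

For local privacy, use the $\ell_2$-ball channel of Duchi, Jordan and Wainwright (2018). It is $\varepsilon$-DP and maps each vector in the unit ball to an unbiased estimate of norm at most $C\sqrt p/\varepsilon$. A sum of $n_0$ independent centered vectors of norm at most $d$ has norm exceeding $t$ with probability at most $2e^{-t^2/(2n_0d^2)}$ (Pinelis, 1994). So (9) holds with $\alpha=0$ and $q=C\lambda\sqrt{r\log(2r)}$. By (10), this proves the upper bound in Theorem 4, part 2.

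**(2) Clamped second moments.** Let $L=2\sqrt p$ and $\tilde x=x\mathbf 1\{|x|\le L\}$. Release the batch means of $\tilde x[U]_{-L}^L$ and $\tilde x\tilde x^\top$ with Gaussian noise, and call them $s$ and $S$. The noise has $L^2$ norm at most $C_p/(n_0\mu)$. Define
$$\tilde\Psi(\theta)=\mathbb E\big[\tilde x\,[\theta^\top x+\sigma'\eta]_{-L}^L\big]+(S-\mathbb E\tilde x\tilde x^\top)\,\theta .$$

By (11), the Jacobian of the first summand is at least $I/14$ on the unit ball. If $n\mu\ge C_{p,r}$, then $\|S-\mathbb E\tilde x\tilde x^\top\|_{\rm op}\le1/28$ with probability at least $1-1/(8r)$. On this event, a minimizer $\hat\theta$ of $|\tilde\Psi(\cdot)-s|$ over the unit ball satisfies
$$|\hat\theta-\theta|\le56\,|s-\tilde\Psi(\theta)| .$$

Apart from privacy noise, $s-\tilde\Psi(\theta)$ is the centered batch mean of $\tilde x([U]_{-L}^L-\theta^\top x)$. This vector has norm at most $L\sigma'|\eta|$, because $|\theta^\top\tilde x|\le L$ and clamping is 1-Lipschitz. Markov's inequality gives (9) with $\alpha=C_{p,r}/\sqrt n$ and $q=C_{p,r}/(n\mu)$.

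This completes Theorem 3. With Laplace noise, the same argument holds with $\varepsilon$ in place of $\mu$, which completes Theorem 4. ∎

### A.5 Proofs for the corollaries

**Proof for Corollary 2.** Translate $\phi$ so that $|\phi|\le1$. We have $\operatorname{tr}\Lambda_\phi^{-1}\le\tau^2\|B\|_F^2$. By Theorem 1, the $\pi_0$-average of the right side is at most $7\tau^2J_0/p^2\le28\tau^2/R^2$. The lower bound follows from $\operatorname{tr}\Lambda\ge p^2/\operatorname{tr}\Lambda^{-1}$.

For $\psi_{b,\rho}$ with $|\beta-b|\le\rho$ and $\sigma\le\rho$, inequality (12) gives $\operatorname{tr}\Lambda\le160^2p\rho^2(1+p/\tau^2)$. This proves the upper bound, and also the claim in Section 2.3. ∎

**Proof for Corollary 5.** Part 1 follows from Theorem 3, part 3.

For part 2, the stated conditions reduce the lower bounds in part 2 of Theorems 3 and 4 to $(R/6)N^{-Cr}$. An error of at most $\sigma$ therefore requires $r\ge c\log(R/\sigma)/\log N$.

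Conversely, take $r=\lceil6\log(R/\sigma)/\log N\rceil$. In both cases, procedure (1) of Section A.4 has $2q\le N^{-1/4}$ for large $N$. Then (10) is at most $\sigma/2+R(\sigma/R)^{3/2}\le\sigma$. ∎

**Proof for Corollary 6.** Take $R=1$ and $\sigma=3/\sqrt\kappa$. The covariance $\Sigma$ of $(x,y)$ has eigenvalues in $[\sigma^2/3,3]$, so it belongs to the stated class after a fixed rescaling.

For $v=(-b,1)$, we have $v^\top\Sigma v=|b-\beta|^2+\sigma^2$. If $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, the vector $b$ that minimizes $v^\top\hat\Sigma v$ satisfies $|b-\beta|\le2\sigma$. Compare this with Theorem 3, part 1, and Theorem 4, part 2. ∎
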